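# How Small Can a Propagated Ambiguity Set Be? A Dichotomy for Stable Planar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aolaritei, Lanzetti, and Dörfler use $n$ noise samples to capture the state distribution of a linear system at time $t$ in an optimal transport ball with quadratic cost. For noise of dimension at most three, their radius is of order $tn^{-1/2}$. We study the smallest radius that any method can guarantee when the closed loop is stable and the i.i.d. noise has a bounded eighth moment. In every dimension, this radius is at least $cn^{-1/2}e^{-C\ell}$, where $\ell=\min\{t,\sqrt{\log n}\}$. For state dimension at most two and noise dimension at most three, exactly two behaviors occur: the optimal radius is of order $n^{-1/2}$ at all times, or it is of order $n^{-1/2}e^{-\Theta(\ell)}$. The second occurs precisely when a self-affine set generated by the system is connected. For complex closed-loop poles, this means that the poles lie in the Barnsley–Harrington Mandelbrot set. The original center attains both rates.

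## I. Introduction

Optimal transport (OT) ambiguity sets describe what finitely many samples leave unknown about a distribution. It is shown in [1], [2] that they propagate exactly through surjective linear maps. For a linear system with i.i.d. noise, [1] deduces that a noise ball of radius $\varepsilon$ yields a state ball of radius $t\varepsilon$. The cost is quadratic, so one can take $\varepsilon$ of order $n^{-1/2}$ when the noise has dimension at most three [3]. In this description, the feedback gain shapes the center and the cost, but has no effect on the radius.

Stability is known to keep ambiguity radii bounded in time [4], [5], and the conservatism caused by ignoring the i.i.d. structure is studied in [6]. For the model of [1], contraction gives a radius of order $n^{-1/2}$ uniformly in $t$. This order is optimal at $t=1$, because surplus mass must jump between the atoms of a two-point noise law. At later times, however, the dynamics may fill the gap between these atoms. We determine how much can be gained from this effect.

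We make three contributions, all for stable closed loops and noise with a bounded eighth moment.

- *Lower bound.* In any dimension, no method improves on $n^{-1/2}$ by more than a factor $C\exp(C\min\{t,\sqrt{\log n}\})$; see Section II.
- *Criterion.* For noise dimension at most three, the order $n^{-1/2}$ can be beaten if and only if a deterministic shortest-path quantity tends to zero; see Section III.
- *Dichotomy.* If the state also has dimension at most two, either nothing is gained or the lower bound is attained, up to the constant in the exponent. An algebraic condition on the closed loop decides which; see Section IV.

Several ingredients come from earlier work. Relaying surplus mass through intermediate points, and the associated shortest-path cost, appear in Wolansky's study of small perturbations of a fixed measure [7]. Here the relay must work uniformly over unknown noise laws, with no lower bound on local masses. Fraser [8] studies Wasserstein distances between self-similar measures with different weights. The link between connected self-affine sets and $\{-1,0,1\}$ power series is classical [9], [10], and our treatment of slow systems adapts a decomposition of Hare and Sidorov [11]. To our knowledge, the statistical rates and the planar estimate in Proposition 4 are new.

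### A. Mathematical Preliminaries and Notation

For a cost $c$, let $W^c(\mathbb P,\mathbb Q)$ be the infimum of $\mathbb E\,c(x-y)$ over couplings of $\mathbb P$ and $\mathbb Q$, and let $\mathbb B^c_\varepsilon(\mathbb P)=\{\mathbb Q:W^c(\mathbb P,\mathbb Q)\le\varepsilon\}$. We write $W$ when the cost is the squared Euclidean norm $|\cdot|^2$. As in [1], no square root is taken. Matrices carry the Frobenius norm. A matrix is *stable* if its spectral radius is below one.

We consider
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad u_t=Kx_t+v_t,$$
with $x_t\in\mathbb R^d$, i.i.d. noise $w_t\sim\mathbb P$ on $\mathbb R^r$, known matrices, and deterministic $x_0$ and $v_t$. Put $F=A+BK$ and $\mathbf D_{t-1}=[D\ \ FD\ \cdots\ F^{t-1}D]$. Up to a known translation, $x_t$ has law
$$\mu_t(\mathbb P)=(\mathbf D_{t-1})_\#\mathbb P^{\otimes t}.$$
Let $\widehat{\mathbb P}$ be the empirical law of $n$ independent noise samples. The ambiguity set of [1] has center $\mu_t(\widehat{\mathbb P})$ and cost $c_t(x)=|\mathbf D_{t-1}^\dagger x|^2$. The following assumption holds throughout.

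**Assumption 1.** The matrix $F$ is stable and $D\ne0$. The law $\mathbb P$ belongs to a class $\mathcal C$ whose members satisfy $\mathbb E|w|^8\le1$, and which contains every law on $\{0,v\}$ for every unit vector $v$.

For example, $\mathcal C$ may consist of all laws on the unit ball. We fix a confidence parameter $\delta\in(0,1/2)$ and a number $\rho\in[2^{-1/2},1)$ with $\|F^k\|\le C\rho^k$. The positive constants $c,C$ may change from line to line and depend only on $F,D,\rho,\delta$. Finally,
$$\ell=\min\{t,\sqrt{\log n}\}.$$

## II. Limits on Capturing Distributional Uncertainty

### A. Definition of the optimal radius

**Definition 1.** The *optimal radius* $\varepsilon^\star(n,t)$ is the infimum of all $\varepsilon$ for which some center $\widehat{\mathbb Q}$, computed from the samples, satisfies
$$\Pr\big[\mu_t(\mathbb P)\in\mathbb B^{c_t}_\varepsilon(\widehat{\mathbb Q})\big]\ge1-\delta\qquad\text{for all }\mathbb P\in\mathcal C.$$

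This radius is governed by the responses of the system to binary inputs:
$$Z_L=\Big\{\sum_{k=0}^{L-1}b_kF^kD:\ b_k\in\{0,1\}\Big\},\qquad Z=\Big\{\sum_{k=0}^\infty b_kF^kD:\ b_k\in\{0,1\}\Big\}.$$

**Definition 2.** A *chain* is a finite sequence $X_0,\dots,X_N$, and its *cost* is $\sum_i\|X_i-X_{i-1}\|^2$. The *relay cost* $\Lambda_L$ is the least cost of a chain in $Z_L$ from $0$ to $\sum_{k<L}F^kD$.

An optimal chain can be taken without repetitions, and so has fewer than $2^L$ steps. Its endpoint $(I-F^L)(I-F)^{-1}D$ has norm between $c$ and $C$. By Cauchy–Schwarz,
$$c2^{-L}\le\Lambda_L\le C.\tag{1}$$

**Example 1.** Let $d=r=1$ and $D=1$. For $F=1/2$, the set $Z_L$ is a grid and $\Lambda_L=(2^L-1)4^{1-L}$. For $F=1/3$, every chain must cross the gap $(1/2,1)$, so $\Lambda_L\ge1/4$.

### B. A lower bound for every stable system

**Theorem 1 (Lower bound).** *In any dimensions $d,r$, and for all $n,t\ge1$,*
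$$\varepsilon^\star(n,t)\ge c\,n^{-1/2}\max\{\Lambda_t,\ e^{-C\ell}\}.$$

*Proof.* See Appendix B. ∎

The second term comes from noise that is rarely nonzero. Such noise leaves an almost empty gap in the state distribution, however much the dynamics spread it.

*Remark.* The proof exhibits two noise laws that the samples cannot reliably distinguish. Any confidence set with coverage $1-\delta$ contains both state laws with probability at least $1/2-\delta$. Other shapes and data-dependent radii therefore face the same obstruction.

## III. Propagating with a Smaller Radius

### A. What the Gramian cannot see

The cost $c_t$ depends only on the Gramian $\mathbf D_{t-1}\mathbf D_{t-1}^\top$. This matrix does not determine the order of the optimal radius.

**Example 2.** Let $d=r=2$ and $D=I$, and let $J$ be the rotation by a right angle. The closed loops $F=0.6J$ and $F=0.6I$ have the same Gramian at every time, so [1] assigns them the same cost and radius. By Theorem 5 and Section V, their optimal radii have orders $n^{-1/2}$ and $n^{-1/2}e^{-\Theta(\ell)}$, respectively.

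### B. Propagation by relaying mass

We first change the law of a single noise term. For $\mathbb P\in\mathcal C$ and $L\ge1$, put
$$\nu(\mathbb Q)=(\mathbf D_{L-1})_\#\big(\mathbb Q\otimes\mathbb P^{\otimes(L-1)}\big),\qquad \omega_L=\rho^{2L}+\sum_{k=0}^{L-1}\rho^{2k}\Lambda_{L-k}.$$
Note that $2^{-L}\le\omega_L\le C$.

**Lemma 2 (Relay inequality).** *Let $r\le3$, $\mathbb P\in\mathcal C$, and $\mathbb Q\ll\mathbb P$. With $\chi=\|d\mathbb Q/d\mathbb P-1\|_{L^2(\mathbb P)}$,*
$$W(\nu(\mathbb P),\nu(\mathbb Q))\le C\omega_L\chi+C2^{15L^2}\chi^2.$$

*Proof.* See Appendix C. ∎

Thus binary inputs control all noise laws in $\mathcal C$, including those without atoms.

**Theorem 3 (Upper bound and criterion).** *Let $r\le3$, with $d$ arbitrary. For all $\mathbb P\in\mathcal C$ and $n,L\ge1$,*
$$\mathbb E\sup_{t\ge2L}W^{c_t}\big(\mu_t(\mathbb P),\mu_t(\widehat{\mathbb P})\big)\le C\omega_L^{1/7}n^{-1/2}+C2^{17L^2}n^{-1}.\tag{2}$$
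*Moreover, $\sqrt n\,\varepsilon^\star(n,t)\to0$ as $\min\{n,t\}\to\infty$ if and only if $\Lambda_L\to0$.*

*Proof.* See Appendix D. ∎

The last term in (2) explains the scale $\sqrt{\log n}$. A relay of depth $L$ passes through sets of noise sequences whose probability may be $e^{-CL^2}$. These sets must be able to carry a surplus of order $n^{-1/2}$.

## IV. Planar and Slow Linear Systems

We say that $(F,D)$ *admits cancellation* if
$$D+\sum_{k\ge1}s_kF^kD=0\qquad\text{for some }s_k\in\{-1,0,1\}.\tag{3}$$
In words, an impulse can be cancelled exactly by signed copies of itself applied at earlier times. Since $Z=FZ\cup(D+FZ)$, condition (3) says that these two pieces meet. By Lemma 7 below, this is equivalent to connectedness of $Z$.

Connectedness provides chains with small steps, but it does not bound how many steps they need. The next result gives the required quantitative estimate, with no separation assumption on the pieces.

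**Proposition 4.** *We have $\Lambda_L\le Ce^{-cL}$ in each of the following cases:*

*(a) $d\le2$ and $(F,D)$ admits cancellation;*

*(b) $d$ is arbitrary and $|\det F|\ge2^{-1/(2d)}$.*

*Proof.* See Appendix E. ∎

Our main result follows.

**Theorem 5 (Dichotomy).** *Let Assumption 1 hold, and let $r\le3$.*

*(i) If $(F,D)$ does not admit cancellation, then for all $n,t\ge1$,*
$$cn^{-1/2}\le\varepsilon^\star(n,t)\le Cn^{-1/2}.$$

*(ii) If $d\le2$ and $(F,D)$ admits cancellation, or if $|\det F|\ge2^{-1/(2d)}$, then for all $n,t\ge1$,*
$$cn^{-1/2}e^{-C\ell}\le\varepsilon^\star(n,t)\le Cn^{-1/2}e^{-c\ell}.$$

*In both cases, the centers $\mu_t(\widehat{\mathbb P})$ attain the upper bound simultaneously for all $t$, with probability at least $1-\delta$.*

*Proof.* See Appendix F. ∎

For $d\le2$, the two cases cover every stable system. The center and cost of [1] can be kept. The factor $t$ in the radius can be replaced by a constant in case (i), and by $Ce^{-c\ell}$ in case (ii). No other center improves on this, except in the constants.

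## V. Applications

### A. Pole placement

Condition (3) reads $f(F)D=0$, where $f(z)=1+\sum_{k\ge1}s_kz^k$. Such a series has no zero with $|z|<1/2$. On the other hand, (3) holds whenever $|\det F|\ge1/2$, by Lemmas 7 and 8. A scalar system therefore falls under case (ii) exactly when $|F|\ge1/2$. The same holds for $F=\lambda I$ in the plane, with $|\lambda|$ in place of $|F|$.

Now let $d=2$, and let $F$ have nonreal eigenvalues $\lambda,\bar\lambda$. Then $f(F)$ is zero or invertible, so (3) holds exactly when $\lambda$ is a zero of some such $f$. These zeros form the Mandelbrot set for pairs of linear maps [9], which has infinitely many holes [12]. For $r\le3$, this set is therefore precisely the set of nonreal stable poles for which the order $n^{-1/2}$ can be beaten. The pole $0.6i$ of Example 2 lies outside it, since $\operatorname{Re}f(0.6i)\ge1-0.36/0.64>0$.

### B. The numerical example of [1]

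The experiments in [1] use
$$A=\tfrac12\begin{bmatrix}1&-1\\2&1\end{bmatrix},\qquad B=I,\qquad D=0.1I.$$
The matrix $A$ is stable and $\det A=3/4$. Hence $K=0$ falls under case (ii).

The LQR gain with identity weights gives $F=(I+\Pi)^{-1}A$, where $\Pi\succeq I$ solves the Riccati equation. Then $|\det F|\le3/16$, so some eigenvalue has modulus below $1/2$. Since $D$ is invertible, (3) fails and case (i) applies.

Feedback can thus change the order of the optimal radius. This comparison concerns how accurately the state law can be learned, and does not rank the controllers by performance.

## VI. Future Work

The constants in the two exponents of Theorem 5(ii) are not matched, and our bounds are not numerically calibrated. For $d\ge3$, we do not know whether cancellation implies $\Lambda_L\to0$, or whether intermediate rates occur.

## Appendix

### A. Technical Preliminaries

**Lemma 6** ([3, Theorem 1], with $p=2$ and $q=8$). *For $r\le3$ and every law $\mathbb P$ on $\mathbb R^r$,*
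$$\mathbb E\,W(\mathbb P,\widehat{\mathbb P})\le C(\mathbb E_{\mathbb P}|w|^8)^{1/4}n^{-1/2}.$$

**Lemma 7** ([13]; [10, Lemma 2.3]). *Let $S$ be a stable linear map, let $u$ be a vector, and put $Y=\{\sum_{k\ge0}b_kS^ku:b_k\in\{0,1\}\}$. If $SY$ meets $u+SY$, then $Y$ is arcwise connected. These two sets meet whenever $|\det S|\ge1/2$.*

The vector $u$ need not be cyclic, since restricting a stable map to an invariant subspace cannot decrease the modulus of its determinant.

Let $V=\operatorname{span}\{F^kD:k\ge0\}$ and $d_0=\dim V$. Define $T:V\to V$ by $TX=FX$.

**Lemma 8.** *There is a unit vector $v$ with $|Xv|\ge c\|X\|$ for all $X\in V$. Moreover, $d_0\le d$ and $|\det T|\ge|\det F|$.*

*Proof.* Let $p$ be the monic generator of the ideal of polynomials $g$ with $g(F)D=0$. For each of the finitely many proper monic divisors $g$ of $p$, the kernel of $g(F)D$ is a proper subspace. Choose $v$ outside all these kernels. The ideal $\{g:g(F)Dv=0\}$ is generated by a divisor of $p$, hence by $p$. Thus $X\mapsto Xv$ is injective on $V$. It conjugates $T$ to the restriction of $F$ to an invariant subspace, which proves the remaining claims. ∎

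The Gramians $\mathbf D_{t-1}\mathbf D_{t-1}^\top$ increase with $t$, are bounded, and have the same range for $t\ge d$. Hence $c|x|^2\le c_t(x)\le C|x|^2$ on the range of $\mathbf D_{t-1}$, uniformly in $t$. We may therefore interchange $W^{c_t}$ and $W$, up to constants, when comparing two state laws.

The next lemma is Le Cam's two-point argument. Put $\kappa=1/2-\delta$.

**Lemma 9.** *If $\mathbb P,\mathbb P'\in\mathcal C$ and $\mathrm{TV}(\mathbb P^{\otimes n},\mathbb P'^{\otimes n})\le\kappa$, then $\varepsilon^\star(n,t)\ge cW(\mu_t(\mathbb P),\mu_t(\mathbb P'))$.*

*Proof.* A valid ball of radius $\varepsilon$ contains both state laws with probability at least $1-2\delta-\kappa>0$. The triangle inequality for $\sqrt{W^{c_t}}$ then bounds their discrepancy by $4\varepsilon$. ∎

### B. Proof of Theorem 1

Take $v$ from Lemma 8 and let $\mathbb P_\theta=(1-\theta)\delta_0+\theta\delta_v$. Then $\mu_t(\mathbb P_\theta)$ is the law of $X_\theta v$, where $X_\theta=\sum_{k<t}b_kF^kD$ has independent Bernoulli$(\theta)$ digits.

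**Step 1: The relay cost.** Let $\varphi(X)$ be the least cost of a chain in $Z_t$ from $0$ to $X$. Then
$$|\varphi(X)-\varphi(X')|\le\|X-X'\|^2\le C|Xv-X'v|^2.$$
Integrating against a coupling gives
$$|\mathbb E\varphi(X_\theta)-\mathbb E\varphi(X_{\theta'})|\le CW(\mu_t(\mathbb P_\theta),\mu_t(\mathbb P_{\theta'})).$$

Put $M=\lceil\pi\sqrt n/(2\kappa)\rceil$ and $\theta_j=\sin^2(j\pi/(2M))$ for $0\le j\le M$. Consecutive laws have Hellinger affinity $\cos(\pi/(2M))$. The total variation distance between their $n$-fold products is therefore at most
$$\sqrt{1-\cos^{2n}(\pi/(2M))}\le\frac{\pi\sqrt n}{2M}\le\kappa.$$
The expectation $\mathbb E\varphi(X_\theta)$ equals $0$ at $\theta=0$ and $\Lambda_t$ at $\theta=1$. It changes by at least $\Lambda_t/M$ on some consecutive pair. Lemma 9 gives $\varepsilon^\star\ge c\Lambda_tn^{-1/2}$.

**Step 2: An almost empty gap.** Since $\varepsilon^\star$ is nonincreasing in $n$, it suffices to prove the other bound for large $n$. Put $L=\lceil\sqrt{\log n}\rceil$. For $t\le L$, the bound follows from Step 1 and (1). Assume $t>L$.

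Let $u=Dv/|Dv|$ and $a_k=u^\top F^kDv$, so that $a_0>0$. Define $Y=\sum_{k<t}a_kb_k$ and $Y_L=\sum_{k<L}a_kb_k$. Choose $\beta\in(0,1/2)$ so small that its binary entropy $H$, in nats, satisfies $e^H\rho<1$.

Call a binary word of length $L$ *sparse* if it has at most $\beta L$ ones. There are at most $e^{HL}$ sparse words. Hence some interval $(y,y+3g)\subset(0,a_0)$, with
$$3g=a_0/(1+e^{HL}),$$
contains no value of $Y_L$ at a sparse word. For large $n$, we have $|Y-Y_L|\le C\rho^L\le g$.

Set $\theta=e^{-2L/\beta}$ and $\theta'=\theta+\kappa\sqrt{\theta/n}$. For large $n$, we have $4/n\le\theta'-\theta\le\theta\le1/4$. Under $\theta'$, the probability of a nonsparse word is at most
$$2^L(2\theta)^{\beta L}\le4^Le^{-2L^2}\le1/n.\tag{4}$$

**Step 3: Mass must cross the gap.** Let $G(\vartheta)=\Pr_\vartheta[Y_L>y]$. This event excludes the zero word, so $G(\vartheta)\le L\vartheta$. It includes the word $10\cdots0$. Differentiating the probabilities of its words gives
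$$G'(\vartheta)\ge(1-\vartheta)^{L-1}-\frac{LG(\vartheta)}{1-\vartheta}\ge\frac12$$
for $\vartheta\le2\theta$ and large $n$. By (4),
$$\Pr_{\theta'}[Y\ge y+2g]-\Pr_\theta[Y>y+g]\ge G(\theta')-\frac1n-G(\theta)\ge\frac{\theta'-\theta}{4}.$$
Every coupling moves at least this much mass over a distance of at least $g$. Therefore
$$W(\mu_t(\mathbb P_\theta),\mu_t(\mathbb P_{\theta'}))\ge g^2(\theta'-\theta)/4\ge cn^{-1/2}e^{-CL}.$$
Finally, $\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)\le(\theta'-\theta)^2/(\theta(1-\theta))\le2\kappa^2/n$. By Pinsker's inequality, Lemma 9 applies. ∎

### C. Proof of Lemma 2

We may assume $0<\chi<\infty$. We couple laws on words $z\in(\mathbb R^r)^L$, charging $|\mathbf D_{L-1}(z-z')|^2$ for a step from $z$ to $z'$.

**Step 1: The surplus.** The measures $(\mathbb P-\mathbb Q)_+$ and $(\mathbb Q-\mathbb P)_+$ have the same mass $\eta\le\chi$. Define
$$\sigma=(\mathbb P\wedge\mathbb Q)\otimes\mathbb P^{\otimes(L-1)},\qquad \pi=\eta^{-1}(\mathbb P-\mathbb Q)_+\otimes(\mathbb Q-\mathbb P)_+\otimes\mathbb P^{\otimes(L-1)}.$$
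We write the variables of $\pi$ as $(a,a',z_1,\dots,z_{L-1})$. For $g\ge0$, Cauchy–Schwarz gives
$$\int(g(a)+g(a'))\,d\pi\le\chi\|g\|_{L^2(\mathbb P)}.\tag{5}$$
Consequently, $\int|a-a'|^4d\pi\le8\chi$, and each of the $L+1$ letters $y$ satisfies $\int|y|^2d\pi\le\chi$.

One coupling keeps $\sigma$ fixed and moves $(a,z_1,\dots)$ directly to $(a',z_1,\dots)$ according to $\pi$. It costs at most $C\chi$. Put $q=2^{-14L}$. If $\chi>2^{-L-3}q^L$, this cost is at most $C2^{15L^2}\chi^2$. We may therefore assume
$$\chi\le2^{-L-3}q^L.\tag{6}$$

**Step 2: A route for each surplus word.** For each $j\le L$, fix an optimal chain for $\Lambda_j$ with fewer than $2^j$ steps. Represent it by binary words, from $0\cdots0$ to $1\cdots1$.

Substitute two letters $y,y'$ for $0,1$ in the chain with $j=L-k$. This changes a constant suffix $y\cdots y$, occupying positions $k,\dots,L-1$, into $y'\cdots y'$. Its cost is at most
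$$\|F^k\|^2\Lambda_{L-k}|y-y'|^2.$$

Start from $(a,z_1,\dots,z_{L-1})$. For $k=L-1,\dots,1$, change the constant suffix starting at position $k$ into copies of the letter at position $k-1$. This leads to $a\cdots a$. Change that word into $a'\cdots a'$, and reverse the procedure to reach $(a',z_1,\dots,z_{L-1})$.

The route has fewer than $3\cdot2^L$ steps and uses only the original $L+1$ letters. Its cost, integrated against $\pi$, is at most $C\omega_L\chi$.

**Step 3: Rare letters.** Partition $\mathbb R^r$ into cubes of side $2^{-L}$. Call a cube *heavy* if its $\mathbb P$-mass is at least $q$. At most $C2^{6L}$ cubes meet the ball of radius $2^L$, and the exterior of that ball has mass at most $2^{-8L}$. The nonheavy cubes therefore have total mass at most $C2^{-8L}$.

Call a tuple *good* if all its letters lie in heavy cubes. By (5), the other tuples have $\pi$-mass at most
$$C2^{-4L}\chi+CL2^{-8L}\eta\le C2^{-4L}\chi.$$
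Move them directly. By Cauchy–Schwarz and the fourth-moment bound in Step 1, this costs at most $C4^{-L}\chi\le C\omega_L\chi$.

**Step 4: Turning routes into a coupling.** Every word on a good route lies in a box that is a product of heavy cubes. Each such box has $\sigma$-mass at least $(q-\eta)q^{L-1}\ge q^L/2$.

Replace each intermediate word on the route by an independent sample from $\sigma$ conditioned on its box. This moves its image under $\mathbf D_{L-1}$ by at most $C2^{-L}$. The new route costs at most twice the old cost plus $C2^{-L}$.

Let $\sigma_0$ be the sum of the laws of these intermediate words, integrated against $\pi$ over good tuples. On each box, $\sigma_0$ is a multiple of $\sigma$. By (6), its total mass is at most $3\cdot2^L\eta\le q^L/2$. Hence $\sigma_0\le\sigma$.

Now sum the laws of consecutive pairs along each good route and integrate against $\pi$. Add the direct moves of Step 3, and keep $\sigma-\sigma_0$ fixed. Each intermediate word occurs once as a source and once as a target. The two marginals are therefore $\mathbb P^{\otimes L}$ and $\mathbb Q\otimes\mathbb P^{\otimes(L-1)}$. The total cost is at most $C\omega_L\chi$. ∎

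### D. Proof of Theorem 3

**Step 1: Replace one noise law at a time.** In $\sum_{k<t}F^kDz_k$, replace the law $\mathbb P$ of $z_k$ by $\widehat{\mathbb P}$, in the order $k=0,1,\dots,t-1$. Replacement $k$ moves the state law by at most $C\rho^kW(\mathbb P,\widehat{\mathbb P})^{1/2}$ in the metric $\sqrt W$. Summing and using Lemma 6 gives the usual contraction bound
$$\mathbb E\sup_{t\ge1}W(\mu_t(\mathbb P),\mu_t(\widehat{\mathbb P}))\le Cn^{-1/2}.\tag{7}$$

If $t\ge2L$ and $k<L$, we can instead couple the whole block $z_k,\dots,z_{k+L-1}$ and keep the other terms fixed. The last $L-1$ letters of this block still have law $\mathbb P$. The bound for replacement $k$ becomes $C\rho^kW(\nu(\mathbb P),\nu(\widehat{\mathbb P}))^{1/2}$. Thus, for any $\mathbb Q$,
$$\sup_{t\ge2L}W(\mu_t(\mathbb P),\mu_t(\widehat{\mathbb P}))\le CW(\nu(\mathbb P),\nu(\mathbb Q))+CW(\mathbb Q,\widehat{\mathbb P})+C\rho^{2L}W(\mathbb P,\widehat{\mathbb P}).\tag{8}$$

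**Step 2: Choose $\mathbb Q$.** Put $\omega=\min\{\omega_L,1\}$, $h=\omega^{1/2}$, and $R=\omega^{-1/14}$. Partition the ball of radius $R$ by cubes of side $h$, and let its exterior be one further cell, indexed by $0$. The number of cells satisfies
$$M\le C(R/h)^3=C\omega^{-12/7}\le C4^L.$$
Discard cells of zero probability. Let $p_i$, $\mathbb P_i$, and $n_i$ be the probability, conditional law, and sample count of cell $i$. Set $\mathbb Q=\sum_i(n_i/n)\mathbb P_i$.

Then $\mathbb E\chi^2=\sum_i(1-p_i)/n\le M/n$. By Lemma 2, the first term on the right of (8) has expectation at most
$$C\omega\sqrt{M/n}+C2^{15L^2}M/n\le C\omega^{1/7}n^{-1/2}+C2^{17L^2}n^{-1}.$$

For the second term, condition on the counts and couple within each cell. Apply Lemma 6 after translating each bounded cell to the origin. For the exterior cell, use $\mathbb E_{\mathbb P_0}|w|^8\le1/p_0$ and $p_0\le R^{-8}$. We obtain
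$$\begin{aligned}\mathbb E\,W(\mathbb Q,\widehat{\mathbb P})&\le\frac Cn\,\mathbb E\Big[h^2\sum_{i\ne0}\sqrt{n_i}+p_0^{-1/4}\sqrt{n_0}\Big]\\&\le C(h^2\sqrt M+R^{-2})n^{-1/2}\le C\omega^{1/7}n^{-1/2}.\end{aligned}$$
The third term has expectation at most $C\omega n^{-1/2}$. This proves (2).

**Step 3: The criterion.** If $\Lambda_L\to0$, then $\omega_L\to0$. Apply Markov's inequality to (2), let $n,t\to\infty$, and then let $L\to\infty$. The converse follows from Theorem 1. ∎

### E. Proof of Proposition 4

We work in $V$, where $Z=TZ\cup(D+TZ)$. The map $T$ is invertible in both cases. In case (a), condition (3) gives $I+\sum_{k\ge1}s_kT^k=0$ on $V$. In case (b), use Lemma 8.

Put $X_\infty=\sum_{k\ge0}T^kD$. It suffices to prove the following statement.

> (∗) For each $m\ge1$, some chain in $Z$ from $0$ to $X_\infty$ has at most $Ce^{Cm}$ steps and cost at most $Ce^{-cm}$.

Indeed, choose binary expansions of the points of this chain, using the constant expansions at its endpoints. Truncating them after $L$ digits gives $\Lambda_L\le Ce^{-cm}+Ce^{Cm}\rho^{2L}$. Now take $m=\lceil c'L\rceil$ with $c'$ small.

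Statement (∗) holds whenever $Z$ contains a rectifiable curve from $0$ to $X_\infty$: cut it into $2^m$ pieces of equal length. This settles case (a) when $d_0=1$, because $Z$ is then an interval. Steps 1–5 treat case (a) with $d_0=2$. For a set $E\subset V$, we write $|E|$ for its area.

**Step 1: Reduction to counting cylinders.** Let $\alpha_1\ge\alpha_2$ be the singular values of $T^m$, and put $\Delta=|\det T|$. Thus $\alpha_1\alpha_2=\Delta^m$, and $\alpha_1\to0$ as $m\to\infty$.

An *$m$-cylinder* is a set $x+T^mZ$ with $x\in Z_m$. A *path* from $x$ to $y$ is a sequence of $m$-cylinders in which consecutive members meet, the first contains $x$, and the last contains $y$. It is *reduced* if nonconsecutive members are disjoint. If a family of cylinders covers a connected set containing $x$ and $y$, it contains such a path, and a shortest one is reduced.

Let $N_m(x,y)$ be the least number of cylinders in a path from $x$ to $y$, and let $N_m=\max_{x,y\in Z}N_m(x,y)$. Refining each cylinder of a path shows that $N_{m+k}\le N_mN_k$. We will prove
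$$\Delta^mN_m\to0.\tag{9}$$
Submultiplicativity then gives $\Delta^mN_m\le Ce^{-cm}$.

To deduce (∗), take a shortest path from $0$ to $X_\infty$. Its union is connected and meets at most $CN_m\alpha_1/\alpha_2\le Ce^{Cm}$ closed squares of a grid of side $\alpha_2$. Among these, choose a sequence of distinct touching squares joining the endpoints, and pick a point of $Z$ in each. The resulting chain has steps of length at most $3\alpha_2$. Its cost is at most $CN_m\alpha_1\alpha_2\le Ce^{-cm}$.

**Step 2: The case $0\notin\operatorname{int}(Z-Z)$.** Choose $p_j\to0$ with $p_j\notin Z-Z$. After passing to a subsequence, choose unit normals $\xi_j\perp p_j$ converging to $\xi$. We claim that
$$x,y\in Z\ \text{ and }\ \xi\cdot x=\xi\cdot y\quad\Longrightarrow\quad[x,y]\subset Z.\tag{10}$$
The argument is a version of the classical horizontal chord argument.

For $x\ne y$, let $\gamma:[0,1]\to Z$ be an injective curve from $x$ to $y$. If $\xi\cdot\gamma$ is constant, we are done. Otherwise, after changing signs if necessary, there are $\tau_0$ and $h$ with $\xi\cdot\gamma(\tau_0)>h>\xi\cdot x$.

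For large $j$, let $(a_j,b_j)$ be the component of $\{\xi_j\cdot\gamma>h\}$ containing $\tau_0$. These intervals contain a fixed neighborhood of $\tau_0$. By injectivity and compactness, the vectors $z_j=\gamma(b_j)-\gamma(a_j)$ stay bounded away from zero. Also, $z_j$ is parallel to $p_j$. For large $j$, one of $\pm p_j$, call it $p$, thus lies strictly between $0$ and $z_j$.

Let $\tau$ maximize $\xi_j\cdot\gamma$ on $[a_j,b_j]$. Consider the map
$$(a,b)\mapsto\gamma(b)-\gamma(a)\qquad\text{on }[a_j,\tau]\times[\tau,b_j].$$
Its image lies in $Z-Z$ and so avoids $p$. The sides $b=\tau$ and $a=a_j$ trace a curve from $0$ to $z_j$ in the half-plane $\{z:\xi_j\cdot z\ge0\}$. The other two sides return in the opposite half-plane. The boundary therefore has winding number $\pm1$ about $p$, a contradiction. This proves (10).

Suppose the $\xi$-projections of two disjoint cylinders overlap in a nondegenerate interval. By (10), at every height in that interval, $Z$ contains a segment at least as long as the distance between the cylinders. Then $|Z|>0$, and Steinhaus's theorem gives $0\in\operatorname{int}(Z-Z)$, contrary to assumption.

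The odd-numbered cylinders of a reduced path therefore project to intervals with disjoint interiors. Each interval has length at least $c\alpha_2$, since $Z$ contains the noncollinear points $0,D,TD$. Hence $N_m\le C/\alpha_2$, and $\Delta^mN_m\le C\alpha_1\to0$.

**Step 3: Two estimates when $0\in\operatorname{int}(Z-Z)$.** Choose closed discs $\Omega_0,\Omega$ centered at zero with $2\Omega_0\subset Z-Z$ and $(\Omega_0-Z)\cup(Z-Z)\subset\Omega$.

If the cylinders $x+T^mZ$ and $x'+T^mZ$ are disjoint, so are the discs $T^{-m}x+\Omega_0$ and $T^{-m}x'+\Omega_0$. If a cylinder meets a set $E$, its disc lies in $T^{-m}E+\Omega$. Counting odd and even members separately, every reduced path satisfies
$$\#\{\text{members meeting }E\}\le C|T^{-m}E+\Omega|=C\Delta^{-m}|E+T^m\Omega|.\tag{11}$$
Taking $E=Z$ gives $\Delta^mN_m\le C$.

Next, if $E$ is compact and $|E|>0$, there are points $x_m\in E$ with
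$$|\Omega\setminus T^{-m}(E-x_m)|\to0.\tag{12}$$
Indeed, Fubini's theorem and continuity of translations in $L^1$ give
$$\int_E|\Omega\setminus T^{-m}(E-x)|\,dx=\int_\Omega|E\setminus(E-T^mu)|\,du\to0.$$

**Step 4: The subcase where $Z$ has empty interior.** Fix $x,y\in Z$. By repeatedly subdividing and reducing, choose reduced paths of $m$-cylinders from $x$ to $y$ whose unions $U_m$ decrease. Let $U=\bigcap_mU_m$.

Suppose $|U|>0$, and choose $x_m$ as in (12) with $E=U$. By (11), a bounded number of members of the $m$th path meet $x_m+T^m\Omega$. Hence $\Omega\cap T^{-m}(U-x_m)$ is covered by a bounded number of translates of $Z$, with bounded translation vectors. Along a subsequence, these vectors converge.

The finite union of the limiting translates is closed and nowhere dense, so it misses a closed disc in $\Omega$. That disc is also missed for all large $m$ in the subsequence, contradicting (12). Thus $|U|=0$, and (11) yields
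$$\Delta^mN_m(x,y)\le C|U_m+T^m\Omega|\to0.$$

To make this uniform, fix $k$. Every point of $Z$ shares a $k$-cylinder with a point of the finite set $Z_k$. Therefore
$$N_m\le2N_{m-k}+\max_{x,y\in Z_k}N_m(x,y).$$
It follows that $\limsup_m\Delta^mN_m\le C\Delta^k$. Letting $k\to\infty$ proves (9).

**Step 5: The subcase where $Z$ has nonempty interior.** For each $x\in Z$ and each $m$, the set $T^{-m}(Z-x)$ contains $Z-z$ for some $z\in Z$. The interior of this translate lies in $\Omega$ and misses $T^{-m}(\partial Z-x)$. By (12), $|\partial Z|=0$.

Let $E$ be a bounded open neighborhood of $\partial Z$. Cover the compact set $Z\setminus E$ by finitely many discs contained in $Z$, say $M_E$ of them. Two points in one disc are joined by a segment in $Z$. Take a reduced path among the cylinders meeting this segment. By (11), it has at most $C/\alpha_2$ members.

A shortest path between any two points of $Z$ thus has at most $C/\alpha_2$ members meeting each disc. Otherwise, it could be shortened between its first and last visits to that disc. Its remaining members meet $E$, so (11) gives
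$$\Delta^mN_m\le CM_E\alpha_1+C|E+T^m\Omega|.$$
Let $m\to\infty$ and then shrink $E$ to $\partial Z$. This proves (9) and completes case (a).

**Step 6: Case (b).** Put $S=T^{2d_0}$ and $Y=\{\sum_kb_kS^kD:b_k\in\{0,1\}\}$. By Lemma 8, $|\det S|\ge1/2$, so $Y$ is arcwise connected. Following the approach of [11], write
$$Z=Z'+Z'',\qquad Z'=\sum_{j<d_0}T^jY,\qquad Z''=T^{d_0}Z'.$$

Choose a curve $\gamma:[0,1]\to Y$ from $0$ to $D$, and extend it to $\mathbb R$ by $\gamma(\tau+1)=\gamma(\tau)+D$. The vectors $T^jD$, $j<d_0$, form a basis of $V$. Thus $(\tau_j)\mapsto\sum_{j<d_0}T^j\gamma(\tau_j)$ is a bounded continuous perturbation of a linear isomorphism. It is onto by Brouwer's theorem. Countably many translates of $Z'$ therefore cover $V$, and $Z'$ has nonempty interior by Baire's theorem.

Iterating $Z'=Z_{d_0}+SZ'$ shows that this interior is dense in $Z'$. The same holds for $Z''$. Consider the open set
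$$(\operatorname{int}Z'+Z'')\cup(Z'+\operatorname{int}Z''),$$
which is dense in $Z$. It is a union of connected sets $x+Z''$ and $Z'+y$, and each set of the first kind meets each set of the second kind. It is therefore connected, and so is $\operatorname{int}Z$.

Fix $x\in\operatorname{int}Z$, and let $f_b(X)=bD+TX$ for $b\in\{0,1\}$. Join $x$ to $f_b(x)$ by a polygonal curve in $\operatorname{int}Z$. Its successive images under $f_b$ concatenate to a rectifiable curve in $Z$ ending at the fixed point of $f_b$. These fixed points are $0$ and $X_\infty$, so (∗) holds. ∎

### F. Proof of Theorem 5

**Case (i).** The compact sets $FZ$ and $D+FZ$ have distance $g>0$. Every chain defining $\Lambda_t$ starts in the first set and ends in the second, so $\Lambda_t\ge g^2$. Theorem 1 gives the lower bound. The simultaneous upper bound follows from (7) and Markov's inequality.

**Case (ii).** The lower bound is Theorem 1. By Proposition 4, $\omega_L$ decays exponentially. For $1\le L\le\sqrt{\log n}/8$, we have
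$$2^{17L^2}n^{-1}\le n^{-3/4}\le e^{-L}n^{-1/2}.$$
Thus, for some $c_0>0$, inequality (2) gives
$$\mathbb E\sup_{t\ge\max\{1,2L\}}W^{c_t}\big(\mu_t(\mathbb P),\mu_t(\widehat{\mathbb P})\big)\le Ce^{-2c_0L}n^{-1/2}.$$
By (7), this also holds for $L=0$.

Apply Markov's inequality at the thresholds $C'e^{-c_0L}n^{-1/2}$ and sum over $L$. For $C'$ large enough, the total failure probability is at most $\delta$. On the complementary event, take $L=\lfloor\ell/8\rfloor$ for each $t$. This gives
$$W^{c_t}\big(\mu_t(\mathbb P),\mu_t(\widehat{\mathbb P})\big)\le Cn^{-1/2}e^{-c\ell}\qquad\text{for all }t\ge1.\qquad∎$$
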